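# Return currents and end corrections in the magnetic field of a cylindrical dendrite

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized cable formalism of Bedard and Destexhe obtains the magnetic field of a dendrite by alternating Fourier and Hankel transforms. Unlike the Biot–Savart law applied to the axial current, it includes the extracellular return currents, which were expected to screen the field. Here, we determine what these currents add to the far field, for a cylinder of radius $a$ and arbitrary length, in a homogeneous medium and without induction. We first show that the dipole moment of a synapse-free compartment is amplified, at every frequency, in resistive, diffusive and capacitive media. For a long compartment with slowly varying current, each end adds a length $0.613\,a$, which is the end correction of an organ pipe. As a consequence, summing the fields of isolated compartments creates a spurious dipole at each cut, and a nonzero moment diverges under refinement. We also show that the iteration has contraction number exactly $1/2$ in the maximum norm if and only if the length reaches an explicit threshold, smaller than $a/2$. Above this threshold, the error on the moment after $n$ steps is asymptotically proportional to $2^{-n}/\sqrt n$, unless the two end currents sum to zero.

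## 1 Introduction

Far from a neuron, the magnetic field is governed by the current dipole moment [1]. In compartmental models, this moment is usually computed by integrating the axial current along the dendrites [2], which amounts to applying the Biot–Savart law to that current alone.

Bedard and Destexhe [3] proposed another method, based on their generalized cable theory [4]. Ampère's law fixes the field on the membrane of each cylinder, and Laplace's equation extends it to all space. The fields of the different branches are then added. They present the inclusion of return currents as a main advantage over the Biot–Savart law, and describe the effect of these currents as a screening. However, they do not calculate the difference between the two methods. Volume currents have been evaluated for an infinite axon [5], and can in general be written as surface integrals of the unknown potential [6], but neither approach gives the sign of this difference for a finite compartment. Finding its sign and size is our first aim.

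Our second aim concerns the iteration used in [3], for which convergence was argued without a rate. It is an alternating Schwarz method, and such methods have a probabilistic interpretation due to Lions [7]. For two overlapping discs, the contraction number is known in terms of the intersection angles [8, 9]. Transform representations in overlapping unbounded regions are also used in half-space matching [10]. In the present geometry the angle alone does not decide the contraction number, and the error on the moment is not purely geometric. We know of no earlier determination of either quantity.

We treat both questions with the five-dimensional form of axisymmetric potential theory [11], and then apply the results to dendrites made of one or several compartments. The constant $0.613$, and the factorization that produces it, are due to Levine and Schwinger [12] in acoustics.

## 2 Theory

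We proceed in three steps. We first rewrite the compartment problem and its iteration in terms of Brownian motion. We next evaluate the dipole moment of the solution. Finally, we determine how fast the iteration reaches it. As in [3], the mean extracellular medium is homogeneous and isotropic, and electromagnetic induction is neglected.

### 2.1 The compartment problem and its iterative solution

We fix a frequency and take the radius $a$ as the unit of length. The membrane is the tube $S=\{r=1,\ 0\le z\le l\}$, which lies on the infinite cylinder $C=\{r=1\}$. We call $C\setminus S$ the *extension*, and the two edges of $S$ the *rims*. The generalized axial current $i(z)$ is complex and piecewise continuous, with limits $i(0)$ and $i(l)$ at the ends. The imaginary unit is written $\mathrm i$.

With $u=2\pi B^\theta/\mu_o$, the problem of [3] is

$$u_{rr}+\frac{u_r}{r}-\frac{u}{r^2}+u_{zz}=0\ \text{ outside } S,\qquad u=i\ \text{ on } S, \tag{1}$$

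with $u=0$ on the axis and at infinity. The function $U=u/r$ satisfies $U_{rr}+3U_r/r+U_{zz}=0$. This is Laplace's equation in $\mathbb R^4\times\mathbb R$, where $r$ is the distance to the axis. We view $S$ and $C$ as subsets of this space. If $\tau$ is the first time at which a five-dimensional Brownian motion hits $S$, and $Z$ is its axial coordinate, then

$$U=\mathbb E\,[\,i(Z_\tau);\ \tau<\infty\,]. \tag{2}$$

We denote by $f(z)=U(1,z)$ the trace of the solution on $C$.

The iteration of [3, Appendix B] alternates two operations.

* The Fourier step $\mathcal F$ extends a function on $C$ harmonically to both sides. Its multipliers are $I_1(|k|r)/(rI_1(|k|))$ for $r<1$ and $K_1(|k|r)/(rK_1(|k|))$ for $r>1$. In particular, $\mathcal F1=\min(1,r^{-2})$.
* The Hankel step $\mathcal H$ takes values on the planes $z=0$ and $z=l$, forms their Poisson integrals in $z<0$ and $z>l$, and evaluates these on the extension.

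Put $T=\mathcal H\mathcal F$. All iterates $f_n$ equal $i$ on $S$. On the extension, $f_0=0$ and $f_{n+1}=Tf_n$. The field after $n$ corrections is $u_n=r\,\mathcal Ff_n$, so $u_0$ is the "first-order solution" of [3].

The operator $T$ is an expectation over one *cycle*. The path starts on the extension, runs to the nearer end plane, and then runs to $C$. Paths that never return to $C$ contribute zero. By the strong Markov property, $U=\mathcal Ff$, and $f=Tf$ on the extension. The errors $e_n=f-f_n$ therefore vanish on $S$ and satisfy

$$e_{n+1}=Te_n\quad\text{on the extension.} \tag{3}$$

Moreover, $f_n$ is the expectation (2) restricted to paths that reach $S$ within $n$ cycles. Infinitely many cycles in a finite time would force the path to hit a rim. This has probability zero, because the rims have codimension two. Hence $f_n\to f$ for every $l$.

We will need two kernels. The first describes the jump of the radial derivative across $C$. We show in Appendix A that $-\nabla^2\mathcal Ff$ is a layer on $C$ of density

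$$\Lambda f(z)=2f(z)+\mathrm{p.v.}\!\int_{\mathbb R}[f(z)-f(y)]\,\nu(|z-y|)\,dy, \tag{4}$$

where $\nu=-N'$ and

$$N(x)=\sum_{m\ge1}e^{-j_mx}+\frac{2}{\pi^2}\int_0^\infty\frac{e^{-tx}\,dt}{t\,[J_1(t)^2+Y_1(t)^2]}. \tag{5}$$

Here the $j_m$ are the positive zeros of $J_1$. Both $N$ and $\nu$ are positive, decreasing and convex. We also show that

$$N(x)<x^{-2},\qquad N(1/2)<1. \tag{6}$$

The second kernel gives the potential of a layer. The fundamental solution in $\mathbb R^5$ is $1/(8\pi^2R^3)$. A layer of density $\sigma(z)$ on $C$ thus has potential $g*\sigma$ on $C$, where

$$g(x)=\frac1{2\pi}\int_0^\pi\frac{\sin^2\vartheta\;d\vartheta}{(x^2+2-2\cos\vartheta)^{3/2}}. \tag{7}$$

This function is even, decreases in $|x|$, and is $O(|x|^{-3})$ at infinity. Direct integration gives

$$\int_0^\infty g=\frac14,\qquad 2\pi g(x)=\log\frac1x+\text{const}+o(1)\quad(x\downarrow0). \tag{8}$$

### 2.2 Evaluation of the dipole moment

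The dipole moment $Q$ is defined by $B^\theta\simeq\mu_oQr/(4\pi R^3)$ at large distance $R$, that is, by $R^3U\to Q/2$. Since $U=\mathcal Ff$, we have $r^2\int U\,dz=\int f\,dz$ for $r\ge1$. Letting $r\to\infty$ gives

$$Q=\int_{\mathbb R}f(z)\,dz. \tag{9}$$

We set likewise $Q_n=\int f_n$. Note that

$$Q_0=\int_0^l i(z)\,dz$$

is exactly the Biot–Savart moment. The difference between the two methods is therefore what the iteration adds to its first approximation.

#### 2.2.1 Weight of the axial current

Let $q_l(x)$ be the probability of hitting $S$ from a point of the extension at distance $x$ from the nearer rim. For $i\equiv1$, the solution (2) is the equilibrium potential of $S$, and its trace on the extension is $q_l$. The equilibrium measure gives no mass to the rims, which are polar. By (4), its density on $S$ is $2w$, where

$$w(z)=1+p_l(z)+p_l(l-z),\qquad p_l(z)=\frac12\int_0^\infty[1-q_l(x)]\,\nu(z+x)\,dx. \tag{10}$$

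The function $p_l$ is positive and convex, and $p_l\le N/2$.

We now use a classical theorem [13, Chap. 3]. As the starting point goes to infinity, the hitting distribution of a compact set, divided by the fundamental solution, converges to the equilibrium measure. The unit sphere of $\mathbb R^4$ has area $2\pi^2$, so (2) gives $R^3U\to\frac14\int_0^l2w\,i\,dz$. We have obtained the following.

**Result 1.** *For every length and every axial current,*

$$Q=\int_0^lw(z)\,i(z)\,dz. \tag{11}$$

*The weight $w$ depends neither on the medium nor on the frequency. It is convex, symmetric about $l/2$, and*

$$1<w(z)<1+\frac1{2z^2}+\frac1{2(l-z)^2}. \tag{12}$$

Thus, whenever a nonzero current has the same phase all along the compartment, $|Q|>|Q_0|$.

#### 2.2.2 Amplification in complex media

At nonzero frequency the phase varies with $z$, and the inequality $w>1$ is no longer sufficient. In a compartment without synapses, the generalized cable equation [3, 4] gives

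$$i''=\kappa^2i,\qquad\kappa^2=\frac{z_i}{z_e^{(m)}+r_m/(1+\mathrm i\omega\tau_m)}. \tag{13}$$

Here $z_i$ and $z_e^{(m)}$ are the cytoplasmic and extracellular impedances, while $r_m$ and $\tau_m$ are the membrane resistance and time constant. For resistive, diffusive or capacitive media, both impedances have phase in $[-\pi/2,0]$ when $\omega\ge0$. So does the denominator in (13), and hence $\operatorname{Re}\kappa^2\ge0$.

Put $W(t)=w(l/2+t)$. By Result 1, $W$ is even and $W'\ge0$ for $t>0$. Only the even part of $i$ about $l/2$ contributes to $Q$ and $Q_0$. This part is a multiple of $\cosh\kappa t$, whatever is attached to the two ends. Writing $W(t)=W(0)+\int_0^tW'$ and exchanging the integrals, we find $Q=GQ_0$ with

$$G=W(0)+\int_0^{l/2}W'(t)\left[1-\frac{\sinh\kappa t}{\sinh(\kappa l/2)}\right]dt. \tag{14}$$

For $\kappa=0$, the ratio is read as $2t/l$.

Let $\kappa=\kappa_1+\mathrm i\kappa_2$, with $\kappa_1\ge|\kappa_2|$. For $t\ge0$,

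$$\frac{d}{dt}|\sinh\kappa t|^2=\kappa_1\sinh2\kappa_1t+\kappa_2\sin2\kappa_2t\ \ge\ 2(\kappa_1^2-\kappa_2^2)\,t\ \ge\ 0 .$$

The bracket in (14) therefore has nonnegative real part.

**Result 2.** *In a synapse-free compartment with $\operatorname{Re}\kappa^2\ge0$, we have $Q=GQ_0$. The gain $G$ depends only on $\kappa$ and $l$, and*

$$\operatorname{Re}G\ \ge\ w(l/2)\ >\ 1 .$$

None of these media can screen the far field of such a compartment, at any frequency.

#### 2.2.3 The end correction

Comparing (9) and (11) for $i\equiv1$ gives $Q=l+2\delta_l$, where

$$\delta_l=\int_0^\infty q_l(x)\,dx=\int_0^lp_l(z)\,dz. \tag{15}$$

A compartment with uniform current thus appears longer by $\delta_l$ at each end.

As $l\to\infty$, $q_l$ increases to the hitting probability $q_\infty$ of a semi-infinite tube, and $p_l$ decreases to a limit $p_\infty$. The function $p_1$ is integrable on $(0,\infty)$ by (15) and (6). Hence $\delta_l$ increases to

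$$\delta=\int_0^\infty q_\infty=\int_0^\infty p_\infty .$$

Since $p_l\ge p_\infty$, we get $\delta-\delta_l\le\int_l^\infty p_\infty\le1/(2l)$. For $l\ge1$, splitting the integral at $z=1$ also gives $\int_0^lz\,p_l\,dz\le\delta+\frac12\log l$.

For short compartments, we use the equilibrium condition $2\int_0^lg(z-y)w(y)\,dy=1$ on $(0,l)$. Bounding the kernel below by $g(l)$, and separately averaging over $z$, we obtain

$$2g(l)\ \le\ \frac1{l+2\delta_l}\ \le\ \frac4l\int_0^{l/2}g .$$

By (8), both bounds equal $\pi^{-1}\log(1/l)+O(1)$. The constant $\delta$ is identified in Appendix B. Together with (10) and (11), these estimates give the following.

**Result 3.** *For every $l$, we have $\delta-1/(2l)\le\delta_l\le\delta$, where*

$$\delta=\frac1\pi\int_0^\infty\log\frac1{2I_1(k)K_1(k)}\;\frac{dk}{k^2}\approx0.613 \tag{16}$$

*is the Levine–Schwinger constant. Every current satisfies $|Q-Q_0|\le2\delta\sup|i|$, and no smaller constant holds for all lengths. If $i$ is Lipschitz and $l\ge1$, then*

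$$\big|Q-Q_0-\delta_l\,[i(0)+i(l)]\big|\le(2\delta+\log l)\,\sup|i'| . \tag{17}$$

*As $l\to0$,*

$$l+2\delta_l=\frac{\pi}{\log(1/l)+O(1)}. \tag{18}$$

### 2.3 Speed of the iteration

By the method of images, the Green operator of the half-space $z<0$ acts on layers on $C$ by

$$\mathcal K\psi(x)=\int_0^\infty[g(x-y)-g(x+y)]\,\psi(y)\,dy,\qquad x=-z>0 .$$

Its kernel is positive and symmetric, and $\mathcal K1(x)=2\int_0^xg\le1/2$.

Let $b$ be a bounded function on $C$ that is constant for $z<l$. Then $\Lambda b$ is bounded on $z<0$. Subtracting its Green potential from $\mathcal Fb$ leaves a bounded harmonic function in the half-space, with unchanged values on $z=0$. Therefore

$$Tb(-x)=b(-x)-\mathcal K[\Lambda b(-\,\cdot)](x). \tag{19}$$

Using (4), this gives $T1(-x)=1-2\mathcal K1(x)$ and $T1_{z>l}(-x)=\mathcal K[N(l+\cdot)](x)$.

A cycle started at $-x$ passes through the plane $z=0$, so the law of its end point is symmetric about that plane. Hence $T1_{z<0}(-x)=\frac12T1(-x)$. Adding the two parts of the extension yields the exact identity

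$$T1_{C\setminus S}(-x)=\frac12-\mathcal K\big[1-N(l+\cdot)\big](x). \tag{20}$$

Because $T$ is positive, the supremum of (20) is the contraction number of (3) in the maximum norm. Let $l_*$ be the unique root of

$$N(l_*)=1 .$$

By (6), $l_*<1/2$.

If $l\ge l_*$, the bracket in (20) is nonnegative. The supremum is then $1/2$, approached as $x\to0$.

If $l<l_*$, the bracket is below a negative constant on some interval $(0,y_0)$. As $x\to0$, we have $\mathcal K1(x)\sim\pi^{-1}x\log(1/x)$, whereas $\mathcal K1_{(y_0,\infty)}(x)=O(x)$. So (20) exceeds $1/2$ near the rim.

**Result 4.**

*(a) The contraction number in the maximum norm is $1/2$ for $l\ge l_*$, and is larger than $1/2$ for $l<l_*$. For $l\ge l_*$,*

$$|u-u_n|\le2^{-n}\min(r,1/r)\,\sup|i| . \tag{21}$$

*(b) For $l>l_*$, as $n\to\infty$,*

$$Q-Q_n=\frac{2^{-n}}{\sqrt{\pi n}}\Big(c_l\,[i(0)+i(l)]+o(1)\Big). \tag{22}$$

*The constant $c_l\ge1$ depends only on $l$, and $c_l=1+O(l^{-2})$ as $l\to\infty$.*

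Inequality (21) follows from $|e_0|\le\sup|i|$ and $u-u_n=r\,\mathcal Fe_n$. Part (b) is proved in Appendix C. Thus, for any compartment longer than half its radius, ten corrections bring the error everywhere below $0.1\%$ of the largest surface field.

## 3 Application to dendritic morphologies

We now restore the radius $a$. We first compare the formalism with the exact field of a closed cell, and then examine the summation over compartments.

### 3.1 A dendrite with sealed ends

Problem (1) imposes no condition on the two end discs. If these discs are insulating, Ampère's law requires $B^\theta=0$ on them, and $i(0)=i(l)=0$. The exact exterior field is then given by (2), keeping only the paths that reach $S$ before either disc.

For $i\ge0$, the trace of this field on $C$ lies between $f_0$ and $f$. Equation (9) still applies, so the exact moment is

$$Q_{\rm cell}=\int_0^lw_{\rm cell}\,i\,dz,\qquad1\le w_{\rm cell}\le w . \tag{23}$$

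By linearity, (23) holds for complex currents too. For $i\ge0$ with $Q_0>0$, the trace is positive on the extension, so $Q_{\rm cell}>Q_0$. Amplification of a one-signed current is therefore a property of the closed cell as well.

The effect is small. For a Lipschitz current and $l\ge a$, applying (17) to $|i|$ gives

$$|Q_{\rm cell}-Q_0|\le a^2\,[\,2\delta+\log(l/a)\,]\,\sup|i'| . \tag{24}$$

### 3.2 A dendrite divided into compartments

In [3], the field of a neuron is the sum of the fields of its branches, each computed in isolation. Collinear compartments can be treated together. But the method needs an axis of symmetry, so a new piece must start at every branch point and at every bend, however slight.

To test this summation, we cut a straight dendrite of length $L$ into $M$ equal pieces of length $l=L/M$, and treat each in isolation. The cuts change nothing physically. Nevertheless, by (17), each cut contributes two end corrections. For long pieces and slowly varying current, this is a spurious moment of about $1.23\,a$ times the current at the cut.

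For a uniform current, the summed moment is exactly $(1+2a\delta_{l/a}/l)\,Q_0$. Result 3 gives the following bounds.

| Length of the pieces | Excess over the Biot–Savart moment |
|---|---|
| $600\,a$ | about 0.2% |
| $20\,a$ | 5.8% to 6.2% |
| $5\,a$ | 20% to 25% |
| $2\,a$ | 36% to 62% |

The first line has the proportions of the single stick simulated in [3], for which the effect is negligible.

For any continuous current, the positivity of $w$ and uniform continuity show that the summed moment is $(1+2a\delta_{l/a}/l)(Q_0+o(1))$ as $M\to\infty$. If $Q_0\ne0$, then (18) gives

$$Q_{\rm sum}\sim\frac{\pi a}{L}\,\frac{M}{\log M}\;Q_0 . \tag{25}$$

The sum over isolated compartments therefore diverges under refinement.

The first-order solution $u_0$ does not have this defect. Its boundary data add exactly when a straight dendrite is cut, so its field does not depend on the cuts. For a sealed cylinder, its moment is accurate to within (24).

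## Discussion

We have calculated the difference between the far field of the formalism of [3] and that of the Biot–Savart law, for a cylinder of any length. It is described by a single convex weight larger than one. Return currents increase the dipole moment of a current of constant phase, and that of any synapse-free compartment in resistive, diffusive or capacitive media.

This is compatible with the usual picture of screening. In Ampère's law, the return current through a large loop cancels most of the axial current, so the field decays faster than $1/r$. However, the Biot–Savart field of an open segment already decays as $1/R^2$. The correction that remains beyond Biot–Savart has the opposite sign. The main conclusion of [3], that the medium acts on the magnetic field through the axial current, is unaffected, and (11) makes it explicit.

The results bear on the extension to reconstructed morphologies proposed in [3]. The iteration is fast for all compartments longer than half their radius. But when a straight dendrite is cut into isolated pieces, the end corrections it builds up at the cuts are artifacts. Stopping at first order removes them.

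Several cases are not covered. We have not treated a soma, a varying diameter or electromagnetic induction, and we have not computed the true correction at a bend or branch point. We also have not determined the asymptotic rate for $l<l_*$, or the leading term of (22) when $i(0)+i(l)=0$.

## Appendices

### A. The kernel $\nu$

Differentiating the multipliers of $\mathcal F$ at $r=1$ shows that $\Lambda$ has the even symbol

$$\phi(k)=\frac{kI_0(k)}{I_1(k)}+\frac{kK_0(k)}{K_1(k)}=\frac1{I_1(k)K_1(k)},\qquad k>0 .$$

We use the partial fraction expansion [14, §15.41] and the Grosswald–Ismail formula [15]:

$$\frac{kI_0}{I_1}=2+\sum_m\frac{2k^2}{k^2+j_m^2},\qquad\frac{kK_0}{K_1}=\int_0^\infty\frac{k^2\rho(t)\,dt}{k^2+t^2},\qquad\rho(t)=\frac4{\pi^2t\,[J_1(t)^2+Y_1(t)^2]} .$$

Equations (4) and (5) then follow from

$$\frac{k^2}{k^2+t^2}=\int_{\mathbb R}(1-\cos kx)\,\frac t2\,e^{-t|x|}\,dx .$$

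For bounded $f$, (4) holds in the sense of distributions, and pointwise wherever $f$ is smooth.

Nicholson's formula [14, §13.73] reads $J_1(t)^2+Y_1(t)^2=\frac8{\pi^2}\int_0^\infty K_0(2t\sinh s)\cosh2s\,ds$. Substituting $y=t\sinh s$ gives

$$t^2[J_1^2+Y_1^2]=\frac8{\pi^2}\int_0^\infty K_0(2y)\,\frac{t^2+2y^2}{\sqrt{t^2+y^2}}\,dy .$$

The fraction is at least $\max(t,2y)$. Since $\int_0^\infty K_0(2y)\,dy=\pi/4$ and $\int_0^\infty2yK_0(2y)\,dy=1/2$, we get $\rho(t)\le\min(2/\pi,t)$. With $j_m>m\pi$, this yields

$$N(x)\le\frac1{e^{\pi x}-1}+\min\Big(\frac1{\pi x},\frac1{2x^2}\Big).$$

At $x=1/2$, the right side is less than $0.27+0.64$. For every $x$, it is at most $(2/\pi^2+1/2)\,x^{-2}$. This proves (6). Since $\nu$ decreases, we also have $\nu(x)\le2N(x/2)/x=O(x^{-3})$.

### B. Identification of $\delta$

We use the static case of the Wiener–Hopf factorization of [12]. For $\operatorname{Re}s>0$, put

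$$\Phi(s)=\exp\left(\frac s\pi\int_0^\infty\frac{\log(\phi(k)/2)}{s^2+k^2}\,dk\right).$$

Then $\log|\Phi|$ is the Poisson integral of $\frac12\log(\phi/2)$. The function $\Phi$ extends continuously to the imaginary axis, with $\Phi(0)=1$ and $\Phi(\mathrm ik)\Phi(-\mathrm ik)=\phi(k)/2$. Since $\phi(k)$ is comparable to $(1+k^2)^{1/2}$, $|\Phi(s)|$ is comparable to $|1+s|^{1/2}$.

For $s>0$, define $f^s$ by its Fourier transform

$$\widehat{f^s}(k)=\int f^se^{-\mathrm ikz}dz=\frac{\Phi(s)}{(s+\mathrm ik)\,\Phi(-\mathrm ik)} .$$

This function has three properties.

1. The transform is integrable, so $f^s$ is continuous and vanishes at infinity.
2. The difference $\widehat{f^s}-1/(s+\mathrm ik)$ belongs to the Hardy space $H^2$ of the upper half-plane, the singularity at $k=\mathrm is$ being removable. Hence $f^s=e^{-sz}$ for $z>0$.
3. The product $\phi\widehat{f^s}=2\Phi(s)\Phi(\mathrm ik)/(s+\mathrm ik)$ is bounded and holomorphic in the lower half-plane. Hence $\Lambda f^s=0$ for $z<0$.

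Thus $\mathcal Ff^s$ is harmonic outside the semi-infinite tube and vanishes at infinity. By optional stopping, it is the expectation (2) for that tube, with current $e^{-sz}$.

In particular, $f^s\ge0$. Its transform is continuous at zero, so $\int f^s=\Phi(s)/s$, and

$$\int_{-\infty}^0f^s\,dz=\frac{\Phi(s)-1}s .$$

As $s\downarrow0$, $f^s(-x)$ increases to $q_\infty(x)$, and the right side tends to the integral (16).

### C. Asymptotic error of the iteration

We assume $N(l)<1$. After a factor $1/2$ is removed from each cycle, the error is governed by the survival probability of a Markov chain. Near the rim, the logarithm of this chain behaves as a centered random walk, which produces the factor $n^{-1/2}$.

#### C.1 The Markov chain

Given $\psi$ on $(0,\infty)$, let $\tilde\psi$ equal $\psi(x)$ at $z=-x$ and at $z=l+x$, and zero on $S$. Put $P\psi(x)=2T\tilde\psi(-x)$. Let $Z$ now denote the end point of a cycle started at $-x$. Its symmetry, together with (19), gives

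$$P\psi(x)=\mathbb E\,\psi(|Z|)+2\,\mathcal K\Big[\int_0^\infty\nu(\cdot+l+y)\,\psi(y)\,dy\Big](x), \tag{C.1}$$

where unfinished cycles contribute zero. By (20), the function $\chi=1-P1$ satisfies

$$2[1-N(l)]\,\mathcal K1\le\chi\le2\,\mathcal K1 . \tag{C.2}$$

So $P$ is the transition kernel of a chain $X_n$ that is killed with probability $\chi(x)$ at $x$. The function $\chi$ is bounded away from zero on each interval $[x_0,\infty)$ with $x_0>0$. By telescoping, $\sum_nP^n\chi\le1$.

Let $e(x)=e_0(-x)+e_0(l+x)$. By (3) and the symmetry of the compartment,

$$Q-Q_n=2^{-n}\int_0^\infty P^ne\,dx . \tag{C.3}$$

For $n\ge1$, put $m_n=\int_0^\infty P^n1\,dx$. This sequence is nonincreasing. It is finite, because $P1=4\int_x^\infty g+2\mathcal K[N(l+\cdot)]$ gives

$$m_1\le4\int_0^\infty xg\,dx+1/l .$$

Now let $h=2\pi g$, with $h=0$ after killing. The function $h(|z|)$ is the trace on $C$ of the potential of a uniform measure on the rim $z=0$. This rim consists of regular points both of $C$ and of the plane $z=0$, so sweeping onto either set leaves the potential unchanged [13]. Hence $\mathbb E\,h(|Z|)=h(x)$. Since $\int_0^\infty h=\pi/2$, (C.1) and (C.2) give

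$$Ph=h+d,\qquad0\le d\le\pi\,\mathcal K[\nu(l+\cdot)]\le\beta\chi,\qquad\beta=\frac{\pi\nu(l)}{2[1-N(l)]} .$$

We define

$$c_l=1+\frac2\pi\sum_{n\ge0}\int_0^\infty P^nd\,dx . \tag{C.4}$$

The term $n=0$ of the sum is at most $\pi N(l)/2$, and the others add up to at most $\beta m_1$. Thus $c_l$ is finite, $c_l\ge1$, and $c_l=1+O(l^{-2})$.

#### C.2 Increments of the chain

Let $D=h(X_1)-h(x)$ for the chain started at $x$, so that $\mathbb E_xD=d(x)$. Put $v(x)=\mathbb E_xD^2$. We claim that, for some $\eta>0$,

$$\sup_x\mathbb E_xe^{\eta|D|}<\infty,\qquad\lim_{x\to0}v(x)=\frac{\pi^2}2 . \tag{C.5}$$

The second term of (C.1) has density at most $2\nu(l+y)\,\mathcal K1(x)$ in $y$, and killing has probability at most $2\,\mathcal K1(x)$. For $\eta<1$, their contribution to $\mathbb E_xe^{\eta|D|}$ is therefore $O(\mathcal K1(x)\,e^{\eta h(x)})$. By (8), this is bounded and tends to zero with $x$.

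For the first term of (C.1), let $\zeta=\sqrt{(r-1)^2+z^2}$ be the distance to the rim. The pair $(r,z)$ is a planar Brownian motion with radial drift $3/(2r)$, and this drift is bounded for $\zeta\le1/2$. Start from any point with $\zeta=s\le1/4$. By scaling and Girsanov's theorem, the path makes a full turn around the rim before $\zeta$ leaves $(s/2,2s)$ with probability at least some fixed $\alpha>0$.

During a full turn, the path meets the plane and afterwards the cylinder, so the cycle ends. By the strong Markov property, the probability of crossing $m$ successive dyadic levels of $\zeta$ below $1/4$ within one cycle is $O((1-\alpha)^m)$. Since $h(y)=-\log\min(y,1/4)+O(1)$, the first claim follows.

As $x\to0$, rescaling space by $1/x$ and time by $1/x^2$ removes the drift. A planar Brownian motion hits a line with a Cauchy distribution, whose scale is its initial distance to that line. Applying this to the two halves of the cycle, $|Z|/x$ converges in law to $|\xi_1\xi_2|$, where $\xi_1,\xi_2$ are independent standard Cauchy variables.

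By (8), $D$ converges in law to $-\log|\xi_1|-\log|\xi_2|$. Each logarithm has density $1/(\pi\cosh y)$, with mean zero and variance $\pi^2/4$. The exponential bound gives uniform integrability, which proves the second claim.

The same turning estimate shows that a path started near a rim hits $S$ near that rim, with probability tending to one. Hence

$$e(x)\to i(0)+i(l)\qquad(x\to0). \tag{C.6}$$

#### C.3 Survival probability

Write $\langle\psi\rangle=\int_0^\infty P\psi\,dx$, which is integration against a finite positive measure. For small $\varepsilon>0$ and fixed $\theta>0$, put

$$t=1-\varepsilon,\qquad\lambda=\frac{2\theta\sqrt\varepsilon}\pi,\qquad V=1-e^{-\lambda h},\qquad\mathcal R=\sum_{n\ge0}t^nP^n .$$

By (C.5), $\mathbb E_xe^{-\lambda D}=1-\lambda d+\lambda^2v/2+O(\lambda^3)$, uniformly in $x$. Since $PV=1-e^{-\lambda h}\,\mathbb E_xe^{-\lambda D}$, we obtain

$$(1-tP)V+t\lambda e^{-\lambda h}d=\varepsilon+\varepsilon e^{-\lambda h}\Big[\frac{2\theta^2v}{\pi^2}-1+O(\sqrt\varepsilon)\Big]. \tag{C.7}$$

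Suppose $\theta>1$. For small $\varepsilon$, the bracket is positive on a fixed interval $(0,x_0)$. On $[x_0,\infty)$ it is bounded, and $\chi$ is bounded away from zero. The last term of (C.7) is therefore at least $-A\varepsilon\chi$, for a constant $A$ independent of $\varepsilon$. Applying $\mathcal R$ and using $\mathcal R\chi\le1$, we get

$$\langle V\rangle+t\lambda\,\langle\mathcal R(e^{-\lambda h}d)\rangle\ \ge\ \varepsilon\sum_{n\ge0}t^nm_{n+1}-O(\varepsilon).$$

For $\theta<1$, the same argument gives the reverse inequality, with $+O(\varepsilon)$.

By monotone convergence, the left side divided by $\lambda$ tends to

$$\langle h\rangle+\sum_{n\ge0}\langle P^nd\rangle=\frac\pi2\,c_l$$

as $\varepsilon\to0$. Letting $\theta\to1$ from both sides, we conclude that

$$\sum_{n\ge0}t^nm_{n+1}\sim\frac{c_l}{\sqrt{1-t}}\qquad(t\uparrow1).$$

For a monotone sequence, Karamata's Tauberian theorem [16, Sec. XIII.5] states that this is equivalent to

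$$m_n\sim\frac{c_l}{\sqrt{\pi n}} .$$

In particular, $\int P^n\chi\,dx=m_n-m_{n+1}=o(n^{-1/2})$.

Finally, $e$ is bounded and satisfies (C.6). For each $\gamma>0$, there is thus a constant $A_\gamma$ such that $|e-i(0)-i(l)|\le\gamma+A_\gamma\chi$. It follows that

$$\Big|\int_0^\infty P^ne\,dx-[i(0)+i(l)]\,m_n\Big|\le\gamma\,m_n+A_\gamma\,(m_n-m_{n+1}).$$

Since $\gamma$ is arbitrary, (C.3) gives (22).
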